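# Labeling the Most Uncertain Points Can Be Worse than Random in Incremental Performance Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental Uncertainty-aware Performance Monitoring (IUPM) carries labels forward in time by entropic optimal transport and repairs them by querying the most uncertain points. We ask how many labels this feedback loop needs in order to stay accurate indefinitely. We answer this in the large-sample limit, for all smooth shifts on the torus that move by $O(\lambda)$ per step, where $\lambda$ is the regularization level. Suppose that a fraction $m$ of the points is relabeled per step. Querying the most uncertain points is consistent if and only if $m\gg\sqrt\lambda$, whereas random queries need only $m\gg\lambda$ and have error of order $\sqrt{\lambda/m}$. Querying with probability proportional to the same uncertainty score has error of order $\lambda/m+\sqrt\lambda$, which is optimal among all query rules.

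## 1 INTRODUCTION

A monitoring system runs for as long as the model it watches, so its long-run behavior matters. Koebler et al. (2025) proposed IUPM, which estimates accuracy under gradual shift by transporting the initial labels through a chain of couplings. When the transported labels become too uncertain, their Uncertainty Intervention (UI) queries the points that contribute the most uncertainty. In their experiments, where half of the sample is relabeled at once, UI intervenes less than half as often as Random Intervention (RI).

Their error bound covers IUPM without interventions and grows with time. With interventions, each query changes the uncertainty that selects the later queries. This raises the question of *which labeling budget keeps the loop accurate forever, and whether the most uncertain points are the right ones to spend it on*. Our contributions are as follows.

- We identify a **sharp budget threshold for UI**. Below it, UI has constant error on every smooth shift, in every dimension and for every trigger. RI is accurate over a polynomially wide range of these budgets.
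- We show that **Proportional Intervention (PI)**, which samples in proportion to the same score, squares the error of RI in this range. A matching lower bound holds for all query rules.
- We show that **saving labels for larger batches** repairs UI at the same average cost, although no choice of period makes it optimal.

## 2 BACKGROUND AND RELATED WORK

**Label propagation at low labeling rates.** The closest analysis is that of Calder et al. (2023). For Laplacian learning on a graph with length scale $\varepsilon$ and random labels at rate $\beta$, they prove degeneracy for $\beta\ll\varepsilon^2$ and an error bound of $\varepsilon/\sqrt\beta$, up to logarithms, for $\beta\gg\varepsilon^2$. For labels in a prescribed strip of width $\delta$ along the boundary of the domain, they obtain $\varepsilon^2/(\beta\delta)$. Our result for RI is a time-dependent counterpart of their first rate, and our optimal rate has the form of the second. Their label locations are chosen in advance. Here the class boundary is unknown and moving, and the queries are driven by the propagated labels. Miller and Calder (2023) study the exploration behavior of uncertainty sampling on a fixed graph.

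**Uncertainty sampling.** Uncertainty sampling is known to be capable of failing, for example by missing clusters (Dasgupta and Hsu, 2008) or in high-dimensional logistic regression (Tifrea et al., 2023). The failure below has a different cause. It occurs in one dimension, without noise, and when every label is initially correct.

**Active risk estimation.** Randomized queries weighted by an uncertainty or loss score are well established (Sawade et al., 2010; Kossen et al., 2021; Kirsch et al., 2023; Zrnic and Candès, 2024). We do not claim this idea. Our contribution is its optimality for maintaining transported labels.

**Entropic optimal transport.** IUPM is implemented with Sinkhorn couplings (Cuturi, 2013). In the large-sample limit, regularization is what makes its uncertainty nonzero, because unregularized couplings between densities are deterministic. Our estimate of the Sinkhorn kernel is in the spirit of the expansions of Marshall and Coifman (2019) and Berman (2020). We prove the version that we need.

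## 3 LONG-RUN ACCURACY OF LABELING INTERVENTIONS

**Problem Setup.** Features lie on the flat torus $\mathbb T^d$, $d\ge1$. A shift is described by probability densities $p(s,\cdot)$ and real functions $g(s,\cdot)$ for $s\ge0$. At step $t$, the features have law $P_t$ with density $p_t=p(\lambda t,\cdot)$. The label is $y_t=\mathbf 1\{g_t>0\}$, where $g_t=g(\lambda t,\cdot)$.

**Definition 1.** A shift is *smooth* if $\log p$, $g$ and each of their derivatives are bounded, every $g(s,\cdot)$ has a zero, and $|g|+|\nabla_xg|\ge2$.

The last condition is a normalized way of saying that the class boundary is regular. Features and labels may move independently of each other, or not at all. Throughout, the shift is smooth and $\lambda$ is sufficiently small. Constants $c,C>0$, including those implicit in $\asymp$, depend only on $d$ and the bounds in Definition 1.

Let $G$ be the $N(0,\lambda I)$ density wrapped around the torus, and also convolution with it. The coupling $\gamma_t$ of $P_t$ and $P_{t-1}$ minimizes relative entropy with respect to $G(x-x')\,dx\,dx'$. This is the periodic form of Sinkhorn transport with squared Euclidean cost and regularization $2\lambda$. Write $K_t$ for the conditional kernel $\gamma_t(X_{t-1}\mid X_t)$.

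A *query rule* labels a point $x$ at step $t$ with probability $q_t(x)$. The estimated probabilities of label 1, before and after the intervention, are

$$u_t=K_tv_{t-1},\qquad v_t=u_t+q_t\,(y_t-u_t),\qquad v_0=y_0. \tag{1}$$

Appendix B shows that (1) is the large-sample limit of the algorithm. For the 0–1 loss, the uncertainty score of IUPM is $\mathrm{SD}_t=\sqrt{u_t(1-u_t)}$, and the total uncertainty is $\mathcal U_t=P_t(\mathrm{SD}_t)$. Put $e_t=|u_t-y_t|$ and

$$\mathcal E_t=P_t(e_t)=\sup_f\big|\hat{\mathcal L}_t^{\rm IUPM}(f)-\mathcal L_t(f)\big|,\qquad \underline{\mathcal E}=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathcal E_t .$$

The supremum is over classifiers and is attained at $f=y_t$. For $0<m<1$ we compare three rules.

- **UI:** when triggered, $q_t=\mathbf 1_{S_t}$, where $S_t$ is a set of mass $m$ on which $\mathrm{SD}_t$ is largest. Otherwise $S_t=\emptyset$.
- **RI:** $q_t=m$.
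- **PI:** $q_t=\min(1,m/\mathcal U_t)\,\mathrm{SD}_t$.

Each labels a fraction of at most $m$ per step.

**The Threshold for Uncertainty Intervention.** Our main result locates the budget at which UI starts to work.

**Theorem 1.**

(a) For every $B>0$ there are $c_B,\lambda_B>0$ such that, if $\lambda\le\lambda_B$ and $m\le B\sqrt\lambda$, then UI has $\underline{\mathcal E}\ge c_B$ for every choice of trigger times.

(b) If UI is triggered at every step, then $\sup_t\mathcal E_t\le Ce^{-cm^2/\lambda}+C\sqrt\lambda$.

The reason for (a) is that wrong labels diffuse into the interior of each class. There they are too dilute to rank among the most uncertain points, so they accumulate while UI keeps relabeling near the boundary. The main step of the proof is that no arrangement of such queries in space and time can seal the boundary.

**Proposition 1.** For every $M$ there are $c_M,\lambda_M>0$ with the following property. Let $\lambda\le\lambda_M$, let $q_t=\mathbf 1_{S_t}$ for arbitrary measurable sets $S_t$, and let $\mathcal W$ consist of $\lfloor1/\lambda\rfloor$ consecutive steps. Then

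$$\sum_{t\in\mathcal W}\int_{S_t}|g_t|\,dx\le M\quad\Longrightarrow\quad \lambda\sum_{t\in\mathcal W}\mathcal E_t\ge c_M .$$

**Random and Proportional Intervention.** Both randomized rules reach the dilute errors, and PI does so at the best possible cost.

**Theorem 2.** Let $\lambda\le m<1$.

(a) RI has $\mathcal E_t\asymp\sqrt{\lambda/m}$ for all $t>1/m$.

(b) PI has $\mathcal E_t+\mathcal U_t\le C(\lambda/m+\sqrt\lambda)$ for all $t$.

(c) Every query rule with $\limsup_T\frac1T\sum_{t\le T}P_t(q_t)\le m$ has $\underline{\mathcal E}\ge c(\lambda/m+\sqrt\lambda)$. This includes rules that know the entire shift in advance.

With interventions at every step, the results can be summarized as follows.

| Rule | Error vanishes as $\lambda\to0$ iff | Order of error for $\lambda\le m\le\sqrt\lambda$ |
|---|---|---|
| UI | $m/\sqrt\lambda\to\infty$ | $1$ |
| RI | $m/\lambda\to\infty$ | $\sqrt{\lambda/m}$ |
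| PI (optimal) | $m/\lambda\to\infty$ | $\lambda/m$ |

**Saving Labels for Larger Batches.** Let $\mathrm{UI}_k$ query a fraction $km<1$ at every $k$-th step, so that its average budget is still $m$.

**Corollary 1.** Let $m\le\sqrt\lambda$ and $\beta=m/\lambda\to\infty$. Then $\beta\inf_k\underline{\mathcal E}(\mathrm{UI}_k)$ tends to infinity and is $O(\sqrt{\log\beta})$.

Intervening less often thus brings UI from constant error to within a factor $O(\sqrt{\log\beta})$ of the optimum, but never to within a constant factor. All proofs are in the appendices.

## 4 AN EXAMPLE

On the simplest instance, the constant error of Theorem 1 is a complete loss of the performance estimate.

**Proposition 2.** Let $P_t$ be uniform and $y_t(x)=\mathbf 1\{\sin2\pi x_1>0\}$ for all $t$. For every choice of trigger times, UI satisfies

$$\limsup_{t\to\infty}\|u_t-\tfrac12\|_\infty\le C\,(m/\sqrt\lambda)^{1/2}.$$

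Take $m=\lambda^{3/4}$ and monitor a perfect classifier. In the long run, UI reports an accuracy of $\frac12+O(\lambda^{1/8})$, although there is no shift and every label it receives is correct. With the same budget, RI reports $1-\Theta(\lambda^{1/8})$ and PI reports $1-\Theta(\lambda^{1/4})$.

This does not conflict with the experiments of Koebler et al. (2025), which use small samples and $m=1/2$. It shows that the advantage of UI observed there does not extend to all budgets.

## 5 CONCLUSION

We determined the budget that keeps IUPM accurate over an unlimited horizon. Its uncertainty score contains enough information to spend labels optimally, provided that it is used as a sampling weight. Used as a ranking at every step, it needs polynomially more labels than random selection.

The results concern the large-sample limit, noiseless binary labels and shifts of size $O(\lambda)$ per step. We give no finite-sample rate and report no simulations. Optimality is among query rules for the IUPM estimator (1), and an estimator that uses the queried labels differently is not subject to Theorem 2(c). The exact order in Corollary 1 remains open.

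## References

Berman, R. J. (2020). The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.*, 145.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.*, 180.

Calder, J., Slepčev, D., and Thorpe, M. (2023). Rates of convergence for Laplacian semi-supervised learning with low labeling rates. *Res. Math. Sci.*, 10. arXiv:2006.02765.

Cuturi, M. (2013). Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*.

Dasgupta, S. and Hsu, D. (2008). Hierarchical sampling for active learning. *ICML*.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.

Keller, J. B. (1957). On solutions of $\Delta u=f(u)$. *Comm. Pure Appl. Math.*, 10.

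Kirsch, A., Farquhar, S., Atighehchian, P., Jesson, A., Branchaud-Charron, F., and Gal, Y. (2023). Stochastic batch acquisition: A simple baseline for deep active learning. *TMLR*.

Koebler, A., Decker, T., Thon, I., Tresp, V., and Buettner, F. (2025). Incremental uncertainty-aware performance monitoring with active labeling intervention. *AISTATS*. arXiv:2505.07023.

Kossen, J., Farquhar, S., Gal, Y., and Rainforth, T. (2021). Active testing: Sample-efficient model evaluation. *ICML*.

Marshall, N. F. and Coifman, R. R. (2019). Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.*, 84.

Miller, K. and Calder, J. (2023). Poisson reweighted Laplacian uncertainty sampling for graph-based active learning. *SIAM J. Math. Data Sci.*, 5. arXiv:2210.15786.

Osserman, R. (1957). On the inequality $\Delta u\ge f(u)$. *Pacific J. Math.*, 7.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer.

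Sawade, C., Landwehr, N., Bickel, S., and Scheffer, T. (2010). Active risk estimation. *ICML*.

Tifrea, A., Clarysse, J., and Yang, F. (2023). Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*.

Zrnic, T. and Candès, E. J. (2024). Active statistical inference. *ICML*.

## A THEORETICAL PROOFS

### A.1 Preliminaries

Write $\sigma=\sqrt\lambda$, and let $\delta_t$ be the distance to $\{g_t=0\}$. Definition 1 and the implicit function theorem give the following facts, uniformly in $t$.

- Both classes have tangent balls of radius $c$ at every boundary point, and hence mass at least some $a_0>0$.
- We have $\delta_t\asymp|g_t|$, and each class moves by $O(\lambda)$ per step in Hausdorff distance.
- For $a\le1$, the strip $\{|g_t|\le a\}$ has volume $\asymp a$. Its volume inside a ball of radius $R\ge a$ is at most $CaR^{d-1}$.

The next lemma is proved in Appendix B.

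**Lemma 1.** There is a function $\psi(s,x)$, bounded together with its derivatives, such that with $\psi_t=\psi(\lambda t,\cdot)$ and uniformly in $t,x,x'$,

$$K_t(x,x')=G(x-x')\exp\big(\psi_t(x')-\psi_t(x)+O(\lambda)\big). \tag{2}$$

The proofs of Proposition 1 and both theorems use only (2) and $P_tK_t=P_{t-1}$. Let $(X_t)$ be the Markov chain with marginals $P_t$ and backward kernels $K_t$, and put $K_{t,k}=K_t\cdots K_{t-k+1}$. We often use that $u\mapsto|u-y|$ is affine on $[0,1]$ for $y\in\{0,1\}$.

**Lemma 2.**

(a) For $k\lambda\le1$, the density of $(X_{t-k},\dots,X_t)$ is $\asymp\prod_iG(x_i-x_{i-1})$.

(b) A backward or forward step from $x$ can be written as $x+Z$, where $Z\in\mathbb R^d$ has density comparable to that of $N(0,\lambda I)$, and $|\mathbb EZ|\le C\lambda$.

(c) The label $y_i(X_i)$ changes during $k$ given consecutive steps with probability at most $C\sqrt{k\lambda}$. For every query rule,
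$$\mathcal E_{t+k}\le P_t|v_t-y_t|+C\sqrt{k\lambda}\le\mathcal E_t+C\sqrt{k\lambda}.$$

(d) For $k\lambda\le1$ and $0\le v\le1$, we have $P_t|K_{t,k}v-y_t|\ge c\sqrt{k\lambda}$.

(e) We have $u_t(x)^2\le Ce^{|x-x'|^2/\lambda}u_t(x')$, and likewise for $1-u_t$.

*Proof.* (a) The exponents in (2) telescope up to $O(k\lambda)$, since $\psi_i-\psi_{i-1}=O(\lambda)$.

(b) The density ratio is bounded above and below and equals $1+O(|Z|+\lambda)$. The forward kernel has the form (2) with $\log p-\psi$ in place of $\psi$.

(c) We may assume $k\lambda\le1$. By (a), it suffices to consider a Gaussian walk with uniform start. A change of label forces $|g_t(X_t)|\le C(D+k\lambda)$, where the maximal displacement $D$ is independent of $X_t$ and has mean at most $C\sqrt{k\lambda}$. The strip bound gives the first claim.

Given $X_{t+k}$, the value $u_{t+k}(X_{t+k})$ is the mean of a convex combination of $v_t(X_t)$ and the intermediate labels on the path. If the label does not change, this combination is within $|v_t-y_t|(X_t)$ of $y_{t+k}(X_{t+k})$.

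(d) The left side equals $\mathbb E|v(X_{t-k})-y_t(X_t)|$. By (a), it is at least $c\int\min(G^ky_t,1-G^ky_t)$. The integrand is at least $c$ on $\{\delta_t\le\sqrt{k\lambda}\}$.

(e) Use $K_t\asymp G$ and the Cauchy–Schwarz bound $(Gv)(x)^2\le e^{|x-x'|^2/\lambda}G(v^2)(x')$. ∎

### A.2 Proof of Proposition 1

We first show that Brownian motion can avoid many individually unlikely events on different time scales. Let $I_j=[4^j\lambda,4^{j+1}\lambda]$.

**Lemma 3.** For every $Q>0$ there are $\epsilon,\pi_0\in(0,1/4]$ with the following property. Let $W$ be a Brownian motion from $0$ in any dimension. For finitely many $j\ge0$, let $\mathcal B_j$ be an event determined by $W|_{I_j}$. If $\mathbb P(\mathcal B_j)\le\epsilon$ for all $j$ and $\sum_j\mathbb P(\mathcal B_j)\le Q$, then with probability at least $\pi_0$ no $\mathcal B_j$ occurs.

*Proof.* Reverse hypercontractivity (Borell, 1982) states that
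$$\mathbb E f(Y)f'(Y')\ge\big(\mathbb E\sqrt{f(Y)}\big)^2\big(\mathbb E\sqrt{f'(Y')}\big)^2$$
for $f,f'\ge0$ and standard Gaussian vectors $Y,Y'$ with correlation $1/2$. Apply it to $W(\tau)/\sqrt\tau$ and $W(4\tau)/\sqrt{4\tau}$. By the Markov property, an event $F$ determined before time $\tau$ and an event $F'$ determined after time $4\tau$ satisfy
$$\mathbb P(F\cap F')\ge\mathbb P(F)^2\,\mathbb P(F')^2. \tag{3}$$

Collect consecutive indices until their probabilities sum to at least $1/4$, skip one index, and repeat. This gives at most $L=\lfloor4Q\rfloor+1$ groups and at most $L$ skipped indices. Each group is avoided with probability at least $1/2$. By (3) and induction, all groups are avoided with probability at least $2\pi_0:=2^{-2^{L+1}}$. Taking $\epsilon=\pi_0/L$ accounts for the skipped indices. ∎

We now construct paths that carry a wrong label away from the boundary without meeting a query.

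**Step 1: starting points.** Let $\Sigma_t=\{|g_t|\le\sigma\}$. A *start* is a pair $(t,z)$ with $t$ in the first half of $\mathcal W$ and $z\in\Sigma_t$. Under counting measure times volume, the starts have total measure $\asymp1/\sigma$.

Put $\varsigma=1$ if $v_t(z)\le1/2$ and $\varsigma=-1$ otherwise. Then $\nu=\varsigma\nabla g_t(z)/|\nabla g_t(z)|$ points into a class whose label differs from $v_t(z)$ by at least $1/2$. Write nearby points as $x=z+\xi\nu+\zeta$ with $\zeta\perp\nu$. For $\tau=k\lambda$ and $\xi\ge0$, Taylor's formula gives
$$\varsigma g_{t+k}(x)\ge\xi-\sigma-C(\xi^2+|\zeta|^2+\tau).$$
For a large constant $C_0$ and a small constant $c_0$, it follows that
$$\varsigma g_{t+k}\ge\xi/2\ge2\sigma\quad\text{on}\quad\mathcal R_\tau=\{4\sigma+C_0(|\zeta|^2+\tau)\le\xi\le c_0\}. \tag{4}$$
Define
$$\Theta_\tau=\tau^{-d/2}\min(1,\xi^2/\tau)\,e^{-|\zeta|^2/2\tau}\,\mathbf 1_{\mathcal R_\tau},\qquad n_k(t,z)=\int_{S_{t+k}}\Theta_{k\lambda}\,dx\qquad\Big(1\le k\le\frac1{4\lambda}\Big).$$

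**Step 2: many starts have bounded $\sum_kn_k$.** Fix $x,t,k$ and $a\ge\sigma$. Consider those $z\in\Sigma_t$ for which $x$ lies in $\mathcal R_\tau$ with $|\zeta|\le a$. They are all within $C\sqrt{c_0}$ of $x$.

Let $w$ be the difference of two such points. Its normal component at one of them is at most $2\sigma+C|w|^2$, because both lie in $\Sigma_t$. Its tangential component is at most $2a+C\sqrt{c_0}\,|w|$, because $\nabla g_t/|\nabla g_t|$ is Lipschitz on $\Sigma_t$. For small $c_0$ this gives $|w|\le8a$. These points $z$ therefore occupy volume at most $C\sigma a^{d-1}$.

Integrating the Gaussian factor with this bound and using (4) yields
$$\int_{\Sigma_t}\Theta_{k\lambda}\,dz\le Ck^{-1/2}\min\Big(1,\frac{g_{t+k}(x)^2}{k\lambda}\Big).$$
Since $\sum_{k\ge1}k^{-1/2}\min(1,r^2/k)\le4r$, summing first with $t+k$ fixed gives
$$\sum_t\int_{\Sigma_t}\sum_kn_k\,dz\le\frac C\sigma\sum_{t'\in\mathcal W}\int_{S_{t'}}|g_{t'}|\,dx\le\frac{CM}\sigma.$$
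By Markov's inequality, the starts with $\sum_kn_k\le M_1:=CM$ have measure at least $c/\sigma$. Call them *good*, and fix one.

**Step 3: test paths.** Let $b(\tau)=|(\sigma,0,0)+W(\tau)|$, where $W$ is a three-dimensional Brownian motion. We use the following standard facts about this Bessel process (Revuz and Yor, 1999).

- It satisfies $db=dw+d\tau/b$ for a Brownian motion $w$, and $\mathbb E[1/b(\tau)]\le\tau^{-1/2}$.
- From level $r$, it ever falls below $a$ with probability at most $a/r$.
- Its law up to time $\tau$ has density $b(\tau)/\sigma$ with respect to Brownian motion from $\sigma$ killed at $0$.

Let $\zeta(\tau)$ be an independent Brownian motion in $\nu^\perp$. For a deterministic *lift* $h\ge0$ with $h(0)=0$, put
$$\xi(\tau)=b(\tau)-\sigma+h(\tau).$$
For $\tau\ge\lambda$, the density of $b(\tau)$ at $r>0$ is at most $C\tau^{-3/2}r^2e^{-r^2/4\tau}$. On $\mathcal R_\tau$ we have $r=\xi+\sigma-h(\tau)\le2\xi$. So the density of $(\xi(\tau),\zeta(\tau))$ there is at most $C\Theta_\tau e^{-r^2/8\tau}$.

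Let $H_k(h)$ be the probability that the test path lies in $\mathcal R_{k\lambda}\cap S_{t+k}$ at time $k\lambda$. For the lifts $h_\rho(\tau)=\rho\sqrt\tau$ with $\rho=0,1,2,\dots$, the factors $e^{-r^2/8\tau}$ have bounded sum. Hence
$$H_k(h)\le C_1n_k\ \text{ for every }h,\qquad\sum_{\rho\ge0}H_k(h_\rho)\le C_1n_k. \tag{5}$$

Let $s_0\le1/4$ be a constant chosen below, and take $J$ with $\tau_*=4^J\lambda\in(s_0/4,s_0]$. For $0\le j<J$, let $\mathcal B_j$ be the event that the test path lies outside $\mathcal R_\tau$ for some $\tau\in I_j$, or lies in $S_{t+k}$ at some time $k\lambda\in I_j$.

Assume $h\le c_0/2$ on $[0,\tau_*]$. By Markov's inequality for $\max b$, the upper constraint in (4) fails on $I_j$ with probability at most $C2^j\sigma$. The lower constraint can fail only if $b$ falls below
$$(5\sigma-\min_{I_j}h)_++C_0\max_{I_j}(|\zeta|^2+\tau)$$
after time $4^j\lambda$. Conditioning on $\zeta$ and using the first two Bessel facts, we obtain
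$$\mathbb P(\mathcal B_j)\le\sum_{k\lambda\in I_j}H_k(h)+5\cdot2^{-j}\,\mathbf 1\{\min_{I_j}h<5\sigma\}+C_22^j\sigma. \tag{6}$$

**Step 4: choice of the lift.** Put $w_j=C_1\sum_{k\lambda\in I_j}n_k+5\cdot2^{-j}$. Then $\sum_jw_j\le M_2:=2C_1M_1+10$. Take $\epsilon,\pi_0$ from Lemma 3 with $Q=M_2+1$. Call $j$ *heavy* if $w_j>\epsilon/2$. There are at most $2M_2/\epsilon$ heavy indices.

By (5), some integer $\rho$ between $5$ and $R:=5+\lceil2C_1M_1/\epsilon\rceil$ has $\sum_kH_k(h_\rho)\le\epsilon/2$. Choose $s_0$ so that $R\sqrt{s_0}\le c_0/2$ and $C_2\sqrt{s_0}\le\epsilon/2$. It depends on $M$, but not on $\lambda$ or the start. We apply the lift only near heavy scales:
$$h(\tau)=\rho\sqrt\tau\;\chi\big(\log_4(\tau/\lambda)\big),\qquad\chi=\Big(1-\operatorname{dist}\Big(\cdot,\bigcup_{j\text{ heavy}}[j,j+1]\Big)\Big)_+.$$

On a heavy scale $h=h_\rho\ge5\sigma$, so the first two terms in (6) sum to at most $\epsilon/2$. On every scale they sum to at most $w_j$. The third terms sum over $j$ to at most $\epsilon/2$. Lemma 3 therefore applies to $(W,\zeta)$. With probability at least $\pi_0$, the test path belongs to the set $\mathcal G$ of paths for which no $\mathcal B_j$ occurs.

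**Step 5: return to Brownian motion.** We have $|h'|\le2R/\sqrt\tau$, and $h'$ vanishes outside at most $6M_2/\epsilon$ intervals of the form $[a,4a]$. Thus $\int h'^2\,d\tau$ and $\int|h'|\tau^{-1/2}\,d\tau$ are bounded in terms of $M$. By the first Bessel fact, so is $\mathbb E|\int h'\,db|$.

Let $\mathbb W$ be the law of a standard Brownian motion $(\xi,\zeta)$ from $0$. The Cameron–Martin formula and the third Bessel fact give
$$\mathbb W(\mathcal G)\ge\mathbb E\Big[\mathbf 1_{\mathcal G}(b-\sigma+h,\zeta)\,\frac\sigma{b(\tau_*)}\exp\Big(-\int_0^{\tau_*}h'\,db-\frac12\int_0^{\tau_*}h'^2\,d\tau\Big)\Big].$$
On $\mathcal G$ we have $b(\tau_*)\le c_0+\sigma\le1$. By Markov's inequality, the exponent is bounded in terms of $M$ outside an event of probability $\pi_0/2$. Hence $\mathbb W(\mathcal G)\ge c_M\sigma$ for every good start.

**Step 6: summing the errors.** Fix $T$, and let $\theta$ be the largest $t<T$ with $X_t\in\Sigma_t\cup S_t$, or $0$ if there is none. Since $v_i=K_iv_{i-1}$ outside $S_i$, optional stopping for the backward chain gives
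$$\mathcal E_T=\mathbb E\,|v_\theta(X_\theta)-y_T(X_T)|.$$

Suppose that $1\le T-t\le4^J$, that $(t,X_t)$ is a good start, and that $X_t,\dots,X_T$ are the positions of a path in $\mathcal G$. By (4) and the choice of $\varsigma$, we then have $\theta=t$ and $|v_t(X_t)-y_T(X_T)|\ge1/2$. For fixed $T$, the events $\{\theta=t\}$ are disjoint. Lemma 2(a) and Steps 2 and 5 now give
$$\sum_{T\in\mathcal W}\mathcal E_T\ge c\cdot4^J\cdot\frac c\sigma\cdot c_M\sigma.$$
Since $4^J\ge s_0/4\lambda$, the proposition follows after renaming $c_M$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Let $\mathcal W$ be a window of $\lfloor1/\lambda\rfloor$ steps. Suppose first that $\mathcal E_t\le a_0/4$ throughout $\mathcal W$.

By Markov's inequality, $\{u_t\ge1/2\}$ and its complement both have mass at least $a_0/2$. By the isoperimetric inequality on the torus, the points within distance $L\sigma$ of both sets have mass at least $cL\sigma$ whenever $L\sigma\le c$. Choose $L$ with $cL>B$, so that this mass exceeds $m$ for small $\lambda$. At these points, Lemma 2(e) gives $\min(u_t,1-u_t)\ge\alpha:=ce^{-L^2}$. Since UI selects the most uncertain points, $e_t\ge\alpha$ almost everywhere on $S_t$.

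Next, $g_t(v_t-u_t)=|g_t|e_t\mathbf 1_{S_t}$. Lemma 2(b) for the forward step gives
$$P_t(g_tu_t)=\mathbb E[g_t(X_t)v_{t-1}(X_{t-1})]=P_{t-1}(g_{t-1}v_{t-1})+O(\lambda).$$
Therefore
$$\alpha\,P_t(|g_t|\mathbf 1_{S_t})\le P_t(g_tv_t)-P_{t-1}(g_{t-1}v_{t-1})+C\lambda.$$
Summing over $\mathcal W$ verifies the hypothesis of Proposition 1 with $M=C/\alpha$. So $\sum_{t\in\mathcal W}\mathcal E_t\ge c_M/\lambda$.

Otherwise, $\mathcal E_t>a_0/4$ for some $t\in\mathcal W$. By Lemma 2(c), the error was then at least $a_0/8$ during the preceding $c/\lambda$ steps. In both cases, the average error over $\mathcal W$ and the previous window is at least a positive constant depending on $B$.

**Part (b).** Put $L=c_1m/\sigma$ for a small constant $c_1$, and $\epsilon=e^{-L^2}$. We may assume that $L$ exceeds a large constant. We prove by induction that, almost everywhere,
$$|v_t-y_t|\le\epsilon\,\mathbf 1\{\delta_t>L\sigma\}. \tag{7}$$
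This holds at $t=0$, and it implies the claim by Lemma 2(c).

Assume (7), and take $x$ with $y_{t+1}(x)=1$. The other class is symmetric. Let $A=\{y_t=0\}$, let $A^+$ be its $L\sigma$-neighborhood, and put $\pi=G\mathbf 1_A(x)$ and $\pi^+=G\mathbf 1_{A^+}(x)$. Since $1-v_t\le\mathbf 1_A+\epsilon(1-\mathbf 1_{A^+})$ and $K_{t+1}\asymp G$,
$$e_{t+1}(x)\le\epsilon+C\pi-c\,\epsilon\,\pi^+.$$

If $\delta_{t+1}(x)\ge6L\sigma$, then $\pi\le\Phi(-3L)$, where $\Phi$ is the normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975), applied to the periodic lift of $A$, states that $\pi^+\ge\Phi(\Phi^{-1}(\pi)+L)$. As $(\log\Phi)'(a)\ge|a|$ for $a<0$, we get $\pi^+\ge\pi/\epsilon^2$. Hence $e_{t+1}(x)\le\epsilon$.

The tangent balls and (7) give two further bounds. We always have $1-e_{t+1}(x)\ge c>\epsilon$. If $\delta_{t+1}(x)\le L\sigma$, then $e_{t+1}(x)\ge ce^{-(L+3)^2/2}>\epsilon$.

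Thus $\{e_{t+1}>\epsilon\}=\{\min(u_{t+1},1-u_{t+1})>\epsilon\}$ is a superlevel set of the score. It contains $\{\delta_{t+1}\le L\sigma\}$ and has mass at most $CL\sigma\le m$. UI queries all of it, which gives (7) at $t+1$. ∎

### A.4 Proof of Theorem 2

**Part (a).** Unrolling (1) gives
$$\mathcal E_t=\sum_{k=1}^tw_k\,P_t|K_{t,k}y_{t-k}-y_t|,$$
where $w_k=m(1-m)^{k-1}$ for $k<t$ and $w_t=(1-m)^{t-1}$. These weights form a distribution with mean at most $1/m$. Lemma 2(c) and Jensen's inequality give the upper bound. For the lower bound, apply Lemma 2(d) to the terms $k\le1/m$, which have $w_k\ge m/e$.

**Part (b).** We use a barrier of the kind introduced by Keller (1957) and Osserman (1957) for equations with superlinear absorption. Let $F(z)=(1+z_+^2)^{-2}$ and $D=F^{3/2}(1-F)^{1/2}$. For $z>0$ we have $D(z)\asymp\min(z,z^{-6})$ and $|F'(z)|\le C(1+z)D(z)$. Moreover,
$$F(z+h)-F(z)-F'(z)h\le C\,D(z)\,(h^2+h^8)\qquad(z>0,\ h\in\mathbb R). \tag{8}$$
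There are four cases to check.

- If $z\le1/5$ and $h\le1/5$, the left side is nonpositive, because $F$ is concave on $(-\infty,1/\sqrt5]$.
- If $z\le1/5<h$, it is at most $4zh\le20zh^2$.
- If $z>1/5$ and $|h|\le z/2$, use $|F''|\le Cz^{-6}$ on $[z/2,3z/2]$.
- If $z>1/5$ and $|h|>z/2$, it is at most $1+C|h|\le Cz^{-6}h^8$.

Put $\ell=C_*(\lambda/m+\sigma)$ for a large constant $C_*$. The other constants below do not depend on $C_*$. We may assume $\ell\le1$. With $u_0=y_0$, we prove by induction that
$$e_t\le(1+g_t^2/\ell^2)^{-2}. \tag{9}$$
By the strip bound, (9) implies $\mathcal E_t,\,\mathcal U_t\le P_t(\sqrt{e_t})\le C\ell$, as required.

Assume (9) at time $t$. Then $\kappa=\min(1,m/\mathcal U_t)$ is at least $\min(1,m/C\ell)$, where we take $\kappa=1$ at $t=0$. The intervention maps an error $e$ to $e-\kappa e^{3/2}(1-e)^{1/2}$. This map is increasing, since its derivative is at least $1/4$. Hence
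$$1-v_t\le(F-\kappa D)(g_t/\ell)$$
everywhere, the inequality being trivial where $g_t\le0$.

Fix $x$ with $z=g_{t+1}(x)/\ell>0$. Let $Z$ be the backward step from $x$, and write $g_t(x+Z)/\ell=z+H$. Lemma 2(b) gives $|\mathbb EH|\le C\lambda/\ell$ and $\mathbb E(H^2+H^8)\le C\lambda/\ell^2$. Since $1+z\le C/\ell$, (8) yields
$$\mathbb EF(z+H)\le F(z)+C\lambda\ell^{-2}D(z).$$

We also have $\mathbb P(-z/2\le H\le1)\ge c$. If $g_{t+1}(x)>1$, this follows by considering the event $|Z|\le\sigma$. Otherwise $|\nabla g_{t+1}(x)|\ge1$, and we use the event $\{|Z|\le2\sigma,\ Z\cdot\nabla g_{t+1}(x)\ge\sigma\}$. It follows that $\mathbb ED(z+H)\ge cD(z)$, and so
$$e_{t+1}(x)\le F(z)+(C\lambda\ell^{-2}-c\kappa)D(z)\le F(z)$$
for large $C_*$. The class $\{g_{t+1}<0\}$ is symmetric, which proves (9).

**Part (c).** From (1),
$$u_t=K_{t,k}v_{t-k}+\sum_{j=1}^{k-1}K_{t,j}(v_{t-j}-u_{t-j}).$$
The $j$-th summand has $L^1(P_t)$ norm at most $P_{t-j}(q_{t-j})$. Applying Lemma 2(d) with a constant $c\le1$ and averaging over $t$ gives
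$$\underline{\mathcal E}\ge c\sqrt{k\lambda}-(k-1)m\qquad(k\lambda\le1).$$
The choice $k=1$ gives $c\sqrt\lambda$. The choice $k=\lceil c^2\lambda/4m^2\rceil$ gives $c^2\lambda/4m$. ∎

### A.5 Proof of Corollary 1

By telescoping, $K_{t,k}$ satisfies (2) with $\lambda'=k\lambda$ in place of $\lambda$, uniformly in $k$. So Theorem 1 applies to $\mathrm{UI}_k$ at its intervention times, with parameters $\lambda'$ and $m'=\beta\lambda'$, whenever $\lambda'$ is small.

For the upper bound, take $k=\lceil C\lambda\log\beta/m^2\rceil$ with $C$ large. Then $\lambda'\asymp\beta^{-2}\log\beta$ and $m'^2/\lambda'\ge C\log\beta$. Theorem 1(b) and Lemma 2(c) bound the error at all times by $C\sqrt{\log\beta}/\beta$.

For the lower bound, fix $B$ and let $\beta$ be large. Lemma 2(d), applied between interventions, gives $\underline{\mathcal E}\ge c\min(1,\sqrt{\lambda'})$. This is at least $cB/\beta$ unless $\sqrt{\lambda'}<B/\beta$. In that case $\lambda'$ is small and $m'<B\sqrt{\lambda'}$, so Theorem 1(a) and Lemma 2(c) give $\underline{\mathcal E}\ge c_B-CB/\beta$. Hence $\liminf\beta\inf_k\underline{\mathcal E}(\mathrm{UI}_k)\ge cB$ for every $B$. ∎

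### A.6 Proof of Proposition 2

Here $K_t=G$. UI has no ties (Appendix B.2), so it preserves the symmetries of the problem. We may therefore work on the circle, where $w_t=u_t-1/2$ is odd and $1/\sigma$-Lipschitz for $t\ge1$. Put $\epsilon=\sqrt{m/\sigma}$, which we may assume is at most $1/2$.

Since $w_t(0)=0$, the set $\{|w_t|\le\epsilon^2\}$ has measure greater than $m$, so it contains $S_t$. Hence $\Pi_t=\{|w_t|\le\epsilon\}$ contains the $\epsilon\sigma/2$-neighborhood of $S_t\cup\{0\}$.

Given $x$ and a nonempty $S_t$, let $x_0$ maximize $G(x-\cdot)$ over the closure of $S_t$. The inequality $G(a+r)+G(a-r)\ge2e^{-r^2/2\lambda}G(a)$ gives
$$G\mathbf 1_{S_t}(x)\le m\,G(x-x_0)\le\frac{Cm}{\epsilon\sigma}\,G\mathbf 1_{\Pi_t}(x)=C\epsilon\,G\mathbf 1_{\Pi_t}(x).$$

Run the chain backward from $X_T=x$. Stop at the first $t<T$ with $X_t\in\Pi_t$, or at time $0$. Then $w_T(x)$ is the mean of $v_t(X_t)-1/2$ at the stopping time. By the last display, the chain stops in a queried set with probability at most $C\epsilon$. It reaches time $0$ with probability tending to zero as $T\to\infty$, uniformly in $x$, because $G$ is bounded below. In all other cases the stopped value has modulus at most $\epsilon$. ∎

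## B FURTHER DETAILS ON THE COUPLINGS

### B.1 Proof of Lemma 1

Put $\mu(f)=e^f\,G(p_t/Ge^f)$, which has integral 1. If $\mu(f)=p_{t-1}$, then
$$p_t(x)\,G(x-x')\,e^{f(x')}/Ge^f(x)$$
has the required marginals and the product form that characterizes the entropic optimum. Since $Ge^{\psi_t}=e^{\psi_t+O(\lambda)}$, it suffices to find such an $f$ with $f=\psi_t+O(\lambda)$.

**An approximate solution.** On smooth functions, $G=I+\frac\lambda2\Delta+\frac{\lambda^2}8\Delta^2+O(\lambda^3)$. For smooth $f$, and with $p$ evaluated at $s=\lambda t$, this gives
$$\mu(f)-p_{t-1}=\lambda\big(\partial_sp+\tfrac12\Delta p-\nabla\cdot(p\nabla f)\big)+\lambda^2V[f]+O(\lambda^3).$$
Here $V[f]$ is a smooth expression in the derivatives of $f$ and $\log p$. It has integral zero by conservation of mass. Let $\psi$ and $\tilde\psi$ be the mean-zero solutions of
$$\nabla\cdot(p\nabla\psi)=\partial_sp+\tfrac12\Delta p,\qquad\nabla\cdot(p\nabla\tilde\psi)=V[\psi].$$
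Elliptic regularity bounds them and their derivatives. Then $f_0=\psi_t+\lambda\tilde\psi_t$ satisfies $\mu(f_0)=p_{t-1}+O(\lambda^3)$.

**An exact solution nearby.** Consider the Sinkhorn map $\mathcal S(f)=f+\log(p_{t-1}/\mu(f))$ on continuous functions modulo constants, with the oscillation as norm. Its derivative is the product of the two Markov kernels obtained by tilting $G$ by $p_t/Ge^f$ and by $e^f$. In particular, $\mathcal S$ is nonexpansive.

Let $N=\lceil1/\lambda\rceil$, and let $\mathcal D$ be the closed ball of radius $\lambda$ about $f_0$. The first $N$ iterates of any $f\in\mathcal D$ stay within $\lambda+CN\lambda^3\le2\lambda$ of $f_0$. So the derivative of $\mathcal S^N$ on $\mathcal D$ is a product of $2N$ Markov kernels of the form
$$G(x-x')\,e^{\chi(x')-\chi(x)+O(\lambda)},\qquad\chi\in\{\psi_t,\ \log p_t-\psi_t\}.$$

This product has density at least $c$. To see this, lift its two endpoints to points of $\mathbb R^d$ at bounded distance, and apply Jensen's inequality under the Gaussian bridge between them. With $j$ steps remaining, the next increment has second moment $O(\lambda)$, and its conditional mean has expected modulus $O(\lambda+\sqrt{\lambda/j})$. By Taylor's formula, the expected total exponent is $O(N\lambda+\sqrt{N\lambda})=O(1)$.

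Thus $\mathcal S^N$ is a $(1-c)$-contraction on $\mathcal D$, and it moves $f_0$ by $O(\lambda^2)$. It has a unique fixed point $f\in\mathcal D$, which lies within $O(\lambda^2)$ of $f_0$. The function $\mathcal Sf$ is also a fixed point in $\mathcal D$, so $\mathcal Sf=f$ modulo constants. Hence $\mu(f)$ is a multiple of $p_{t-1}$, and both have integral 1. ∎

### B.2 The Large-Sample Limit

**Absence of ties.** The function $u_t=G(e^fv_{t-1})/Ge^f$ is real-analytic. Since $G$ is injective, $u_t$ is constant only if $v_{t-1}$ is. Under UI this never happens, by induction: $v_0$ is nonconstant, and each later $v_t$ agrees with $u_t$ on a set of positive measure. So the level sets of $\mathrm{SD}_t$ are null for $t\ge1$.

**Proposition 3.** Fix $\lambda$ and $t\ge1$, and run IUPM on $n$ independent samples per step. Use either UI with $\lfloor mn\rfloor$ queries at prescribed trigger times, or RI or PI with independent queries. As $n\to\infty$, the estimated label probabilities at step $t$ converge to $u_t$, uniformly over the sample and in probability.

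*Proof.* On a compact space with Lipschitz cost, weak convergence of the marginals implies uniform convergence of the normalized Sinkhorn potentials (Feydy et al., 2019). Write $f^n$ for the empirical potential and $x_i$ for the samples at step $t-1$. The estimate extends to the torus as
$$u_t^n(x)=\frac{\sum_iG(x-x_i)\,e^{f^n(x_i)}\,v^n_{t-1}(x_i)}{\sum_iG(x-x_i)\,e^{f^n(x_i)}}.$$

Suppose that $\frac1n\sum_iv^n_{t-1}(x_i)\delta_{x_i}$ converges weakly to $v_{t-1}P_{t-1}$ in probability, as it does for $t=1$. Then $u^n_t\to u_t$ uniformly, by equicontinuity. The query probabilities converge uniformly for RI and PI. For UI, the absence of ties shows that the queried set differs from $S_t$ on a vanishing fraction of the sample. The law of large numbers then gives the same weak convergence at step $t$, which completes the induction. ∎
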